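\documentclass{llncs}

\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myreduction}{Reduction}
\newcommand{\myqed}{\mbox{$\Box$}}
\newcommand{\mylike}{\textsc{Like}}
\newcommand{\myblike}{\textsc{Balanced Like}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\sharpP}{\#\mathsf{P}}
\newcommand{\PM}{\mathrm{pm}}

\begin{document}

\title{One Short Reduction for Outcomes and Manipulations \\ of Balanced Like with a Fixed Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
The \myblike\ mechanism divides indivisible items online. Aleksandrov and Walsh showed that, with 0/1 utilities, a known ordering of the items and an unbounded number of agents, its \emph{exact} outcomes and manipulations are $\sharpP$-hard to compute and its \emph{necessary} ones are $\coNP$-hard to decide. We derive all four results from one reduction and one short lemma. The proof also gives slightly more. The $\coNP$-hardness holds under Karp reductions, and every result holds when each agent likes at most three items and each item is liked by at most three agents. In the same setting, three further items show that it is $\NP$-hard to decide whether an agent has any profitable misreport.
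\end{abstract}

\section{Introduction}\label{sec:intro}

Resources often have to be shared out before all of them are at hand. A food bank, for example, passes each donation on to a charity while it is still fresh. Aleksandrov et al.\ \cite{aagw2015} analysed two randomized mechanisms for such settings. The \mylike\ mechanism draws the recipient of each item uniformly from the agents who bid for it. The \myblike\ mechanism restricts the draw to those bidders who hold the fewest items. This evens out the allocation, but an agent may now gain by passing up an item that they like.

Suppose that a chair knows the preferences and the order in which the items will arrive. Can they tell an agent what utility to expect? With \mylike\ they can, as each item is simply split in probability between its bidders. With \myblike, each draw depends on the earlier ones. Aleksandrov and Walsh \cite{aw2017} proved that computing an expected utility is then $\sharpP$-hard, and that comparing it with a threshold is $\coNP$-hard. They proved the same for the gain from a given misreport. These are Theorems 2, 3, 5 and 6 of their paper. They hold with 0/1 utilities when the number of agents is part of the input.

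Their proofs rest on two separate constructions. The first relates allocations to the perfect matchings of a 3-regular bipartite graph. The second starts from minimum maximal matchings in subdivision graphs and has four kinds of agents and five kinds of items. One direction of its analysis traces an allocation back through four stages, extracts a matching and shows that it is maximal. The other direction is omitted.

\emph{Our contributions:} We replace both constructions by one. Given a 3-dimensional matching instance, we build an allocation instance in which one agent receives nothing with probability proportional to the number of perfect matchings (Lemma~\ref{lem:main}). The value of this probability gives the two counting results, and whether it is zero gives the two decision results. Each deduction takes a few lines (Theorems~\ref{thm:exact}--\ref{thm:manip}). We obtain Karp reductions where \cite{aw2017} states Turing reductions. Our instances are also sparser. In the counting instance of \cite{aw2017}, agents like up to four items and one item is liked by everybody. In ours, each agent likes at most three items and each item is liked by at most three agents. Finally, under the same restrictions, we show that deciding whether a profitable misreport exists is $\NP$-hard (Theorem~\ref{thm:profit}).

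\section{Preliminaries}\label{sec:prem}

We use the model of \cite{aw2017} with a fixed ordering.

{\bf Allocation instance:} An \emph{instance} $\mathcal{I}=(A,O,U,o)$ consists of a set $A$ of $n$ agents, a set $O$ of indivisible items, a matrix $U$ of utilities and an ordering $o$ in which the items arrive. Utilities are additive, and all entries of $U$ in this paper are 0 or 1. An agent \emph{likes} the items for which their utility is 1. We call an instance \emph{sparse} if each agent likes at most 3 items, each item is liked by at most 3 agents, and any two agents like at most 2 items in common. Throughout, $n$ is part of the input. For constant $n$, dynamic programming computes expected utilities in polynomial time \cite{aagw2015}.

{\bf Mechanism:} Each agent submits a vector of bids, one per item. The \emph{bidders} for an item are the agents whose bid for it is positive. \myblike\ gives each arriving item to an agent drawn uniformly from those of its bidders who currently hold the fewest items. Unless we say otherwise, agents are \emph{sincere}, i.e.\ they bid their utilities. We call an agent \emph{empty} as long as they hold no item. Our main lemma uses only the following property of the mechanism.
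\begin{quote}
$(*)$ If an item has an empty bidder, it goes to a uniformly random empty bidder. Hence, a bidder can stay empty only if another empty bidder takes the item.
\end{quote}

{\bf Outcomes:} We write $\bar u(a)$ for the expected utility of agent $a$ when everybody is sincere. We write $\bar u(a,v)$ for their expected utility when they bid the vector $v$ and the other agents are sincere.

{\bf Computational complexity:} For decision problems, we use \emph{Karp} (polynomial-time many-one) reductions. For counting problems, we follow \cite{aw2017} and give \emph{arithmetic} reductions from counting perfect matchings. That is, we build a single instance and recover the count from its answer by rational arithmetic, all in polynomial time.

{\bf Matchings:} Let $X,Y,Z$ be disjoint sets of $q\geq 1$ \emph{elements} each, and let $T=\{t_1,\ldots,t_s\}\subseteq X\times Y\times Z$ be a set of \emph{triples}. A \emph{perfect matching} is a subset of $T$ in which each element occurs exactly once. Let $\PM(T)$ be the number of perfect matchings. The \emph{degree} $d(e)$ of element $e$ is the number of triples that contain it. We assume that all degrees are positive, since otherwise $\PM(T)=0$ trivially. We need two classical results.

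\begin{enumerate}[noitemsep,label=(M\arabic*),leftmargin=*]
\item Deciding whether $\PM(T)>0$ is $\NP$-complete \cite{karp1972}, even if all degrees are at most 3 \cite[problem SP1]{garey1979}.
\item Counting the perfect matchings of a bipartite graph is $\sharpP$-hard \cite{valiant1979}, even if the graph is 3-regular \cite{dagum1992}.
\end{enumerate}

The problem in (M2) is a special case of computing $\PM(T)$. Given a graph with sides $X$ and $Y$, let $Z$ contain a copy $y'$ of each $y\in Y$, and write each edge $(x,y)$ as the triple $(x,y,y')$. This preserves both the degrees and the number of perfect matchings.

Section~\ref{sec:fixed} gives the reduction and applies it to outcomes. Section~\ref{sec:manip} applies it to manipulations. Section~\ref{sec:rel} discusses earlier work, including the ideas that we borrow.

\section{Items Arriving from a Fixed Ordering}\label{sec:fixed}

We start with the two problems that the chair faces when all agents are sincere.

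\begin{center}
\begin{tabular}{cc}
\fbox{\begin{minipage}{0.44\textwidth}
{\sc ExactUtility} \\
Input: $\mathcal{I}$, agent $a$. \\
Output: $\bar u(a)$.
\end{minipage}}
&
\fbox{\begin{minipage}{0.44\textwidth}
{\sc NecessaryUtility} \\
Input: $\mathcal{I}$, agent $a$, $k\in\mathbb{Q}$. \\
Question: $\bar u(a)\geq k$?
\end{minipage}}
\end{tabular}
\end{center}

The idea is to let each element pick one of its triples at random. We then check, one triple at a time, that whatever was picked from $Y$ or $Z$ was also picked from $X$. The last agent can stay empty only if every check succeeds.

\begin{myreduction}\label{red:main}\em
Given the triples $T$, the instance $\mathcal{I}_T$ is as follows.

\begin{itemize}[noitemsep,topsep=2pt]
\item {\bf Agents:} for each triple $t_i$, agents $x_i,y_i,z_i$ who \emph{represent} its elements in $X,Y,Z$ respectively, and further agents $c_1,\ldots,c_{s+1}$. Element $e$ thus has $d(e)$ representatives.
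\item {\bf Items:} $d(e)-1$ \emph{element items} for each $e\in X$, one element item for each $e\in Y\cup Z$, and items $\alpha_i,\beta_i,\gamma_i$ for each triple $t_i$.
\item {\bf Non-zero utilities:} the items of element $e$ are liked by its representatives, and
\[
\alpha_i \text{ by } y_i,z_i; \qquad \beta_i \text{ by } x_i,z_i,c_i; \qquad \gamma_i \text{ by } c_i,c_{i+1}.
\]
\item {\bf Ordering:} the element items in any order, and then $\alpha_1\beta_1\gamma_1\ldots\alpha_s\beta_s\gamma_s$.
\end{itemize}
\end{myreduction}

The instance has $4s+1$ agents and $4s+q$ items. By inspection, it is sparse if all degrees are at most 3. Let $p$ be the probability that agent $c_{s+1}$ is empty at the end.

\begin{mylemma}\label{lem:main}
With the \myblike\ mechanism and sincere bids in $\mathcal{I}_T$, we have
\[
p=\frac{\PM(T)}{K}, \qquad\text{where } K=2^{3s-q}\prod_{e\in X\cup Y\cup Z} d(e).
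\]
\end{mylemma}

\begin{proof}
Consider the moment after the element items. By $(*)$, each $e\in X$ has exactly one empty representative, and each $e\in Y\cup Z$ has exactly one non-empty representative. We say that $e$ \emph{picks} the triple of this representative. Each pick is uniform by symmetry. The picks are independent because different elements have disjoint sets of representatives. So each combination of picks has probability $1/\prod_e d(e)$.

Suppose that $c_{s+1}$ is empty at the end. By $(*)$, if $c_{i+1}$ is empty just after $\gamma_i$, then $c_i$ was empty up to the arrival of $\gamma_i$. By downward induction from $i=s$, this holds for all $i$. Thus $c_i$ stayed empty at $\beta_i$, so $x_i$ or $z_i$ was empty when $\beta_i$ arrived. If $x_i$ was, then $t_i$ is picked from $X$. If $z_i$ was, then $y_i$ and $z_i$ were both empty when $\alpha_i$ arrived, and so $t_i$ is picked from neither $Y$ nor $Z$. Hence, every triple picked from $Y$ or $Z$ is also picked from $X$. But each of $X,Y,Z$ picks exactly $q$ distinct triples, so all three pick the same ones. These $q$ triples cover all $3q$ elements and therefore form a perfect matching.

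Conversely, fix a perfect matching $M$ and condition on each element picking its triple in $M$. Suppose that $c_i$ is empty when $\alpha_i$ arrives, as is the case for $i=1$. Agent $c_{i+1}$ is then empty too, and $x_i,y_i,z_i$ have so far bid only for element items.
\begin{itemize}[noitemsep,topsep=2pt]
\item If $t_i\in M$, then $x_i$ is empty and $y_i,z_i$ are not. Agent $c_{i+1}$ is empty just after $\gamma_i$ iff $\beta_i$ goes to $x_i$ and $\gamma_i$ to $c_i$. These are two fair coin tosses.
\item If $t_i\notin M$, then $y_i,z_i$ are empty and $x_i$ is not. Agent $c_{i+1}$ is empty just after $\gamma_i$ iff $\alpha_i$ goes to $y_i$, $\beta_i$ to $z_i$ and $\gamma_i$ to $c_i$. These are three fair coin tosses.
\end{itemize}
So $c_{s+1}$ is empty at the end with conditional probability $2^{-2q-3(s-q)}=2^{-(3s-q)}$. Each perfect matching thus contributes $1/K$ to $p$, and no other picks contribute.\hfill\myqed
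\end{proof}

\subsection{Exact Outcomes}

Agent $c_{s+1}$ likes only item $\gamma_s$, so $\bar u(c_{s+1})=1-p$. This gives Theorem 2 of \cite{aw2017}.

\begin{mytheorem}\label{thm:exact}
With $n$ part of the input, 0/1 utilities and the \myblike\ mechanism, {\sc ExactUtility} is $\sharpP$-hard under arithmetic reductions, even on sparse instances.
\end{mytheorem}

\begin{proof}
By Lemma~\ref{lem:main}, $\PM(T)=K\cdot(1-\bar u(c_{s+1}))$. Apply (M2).\hfill\myqed
\end{proof}

\subsection{Necessary Outcomes}

The same instance and the same agent give Theorem 3 of \cite{aw2017}.

\begin{mytheorem}\label{thm:nec}
With $n$ part of the input, 0/1 utilities and the \myblike\ mechanism, {\sc NecessaryUtility} is $\coNP$-hard under Karp reductions, even on sparse instances with $k=1$.
\end{mytheorem}

\begin{proof}
By Lemma~\ref{lem:main}, $\bar u(c_{s+1})\geq 1$ iff $\PM(T)=0$. Apply (M1).\hfill\myqed
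\end{proof}

Possible outcomes are covered as well. Item $\gamma_s$ goes to $c_s$ whenever it does not go to $c_{s+1}$, i.e.\ with probability $p$. It is therefore $\NP$-hard, in the same setting, to decide whether a given agent can possibly receive a given item.

\section{Manipulations}\label{sec:manip}

We now let one agent bid strategically while the others remain sincere. The following two problems from \cite{aw2017} concern the gain from a given bid vector $v$.

\begin{center}
\begin{tabular}{cc}
\fbox{\begin{minipage}{0.44\textwidth}
{\sc ExactManipulation} \\
Input: $\mathcal{I}$, agent $a$, bids $v$. \\
Output: $\bar u(a,v)-\bar u(a)$.
\end{minipage}}
&
\fbox{\begin{minipage}{0.44\textwidth}
{\sc NecessaryManipulation} \\
Input: $\mathcal{I}$, agent $a$, bids $v$, $k\in\mathbb{Q}$. \\
Question: $\bar u(a,v)-\bar u(a)\geq k$?
\end{minipage}}
\end{tabular}
\end{center}

Theorems 5 and 6 of \cite{aw2017} need no change to our instance.

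\begin{mytheorem}\label{thm:manip}
With $n$ part of the input, 0/1 utilities and the \myblike\ mechanism, {\sc ExactManipulation} is $\sharpP$-hard under arithmetic reductions and {\sc NecessaryManipulation} is $\coNP$-hard under Karp reductions, even on sparse instances.
\end{mytheorem}

\begin{proof}
In $\mathcal{I}_T$, let $v$ be the sincere bid vector of $c_s$, except for a bid of 0 for the last item $\gamma_s$. All earlier items are allocated as before. Agent $c_s$ just gives up $\gamma_s$, which they would have received with probability $p$. By Lemma~\ref{lem:main},
\[
\bar u(c_s,v)-\bar u(c_s)=-\PM(T)/K.
\]
This value determines $\PM(T)$, and it is at least $k=0$ iff $\PM(T)=0$. Apply (M2) and (M1).\hfill\myqed
\end{proof}

This completes the proof of the four results. The misreport above never helps the agent, and neither do those in the proofs of Theorems 5 and 6 of \cite{aw2017}. To deal with misreports that do help, we attach to $\mathcal{I}_T$ the three-item example with which Aleksandrov et al.\ \cite[Theorem 2]{aagw2015} showed that \myblike\ is not strategy-proof.

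\begin{mytheorem}\label{thm:profit}
With $n$ part of the input, 0/1 utilities and the \myblike\ mechanism, deciding whether a given agent $a$ has a bid vector $v$ with $\bar u(a,v)>\bar u(a)$ is $\NP$-hard under Karp reductions, even on sparse instances.
\end{mytheorem}

\begin{proof}
Add agents $a,b$ to $\mathcal{I}_T$ and append items $w_1,w_2,w_3$ in this order. Items $w_1$ and $w_3$ are liked by $a$ and $b$. Item $w_2$ is liked by $a$ and $c_{s+1}$. This preserves sparsity. With sincere bids, when $w_1$ arrives, $a$ and $b$ are empty, and $c_{s+1}$ is empty with probability $p$ and holds one item otherwise. Following the draws for $w_2$ and $w_3$ gives these conditional expected utilities for $a$.
\begin{center}
\begin{tabular}{l|c|c}
 & \ $w_1$ goes to $a$\ \ & \ $w_1$ goes to $b$\ \ \\ \hline
$c_{s+1}$ is empty & $1$ & $5/4$ \\
$c_{s+1}$ holds one item\ \ & $3/2$ & $3/2$
\end{tabular}
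\end{center}
If $a$ is sincere, the two columns are equally likely. By bidding 0 for $w_1$, agent $a$ forces the second column and gains $p/8$. So a profitable misreport exists if $p>0$.

If $p=0$, then $\bar u(a)=3/2$. We show that no bid vector does better, even one with bids for items of $\mathcal{I}_T$. Whatever $a$ bids, $b$ is empty when $w_1$ arrives and $c_{s+1}$ holds at most one item when $w_2$ arrives. If $a$ gets $w_1$, they get $w_2$ with probability at most $1/2$ and never get $w_3$. Otherwise, $b$ gets $w_1$. If $a$ then gets $w_2$, they hold at least as many items as $b$, and so get $w_3$ with probability at most $1/2$. In either case, their expected utility is at most $3/2$. Hence, a profitable misreport exists iff $p>0$. Apply Lemma~\ref{lem:main} and (M1).\hfill\myqed
\end{proof}

\section{Related Work and Conclusion}\label{sec:rel}

We derived the hardness of exact and necessary outcomes and manipulations of \myblike, for a fixed ordering and an unbounded number of agents, from a single identity. Apart from the sharper restrictions, Theorems~\ref{thm:exact}--\ref{thm:manip} are due to Aleksandrov and Walsh \cite{aw2017}. Their counting reduction is also sketched by Aleksandrov \cite{aleksandrov2017}. We did not revisit their results on two agents or on items that arrive from a distribution.

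We use none of the lemmas of \cite{aw2017}, but we borrow several of its ideas. Generating independent choices with disjoint groups of agents comes from their Reduction 2. Their Reduction 3 already has items shared by a pair of agents, and an agent who must stay empty until the last item. Withdrawing the bid for the last item comes from their Theorem 6. What we add is the check $\alpha_i\beta_i\gamma_i$. It is strong enough to express an $\NP$-hard problem, and yet every solution passes all the checks with the same probability. This is why one construction serves for both counting and deciding. Chaining the checks also removes the need for an item that everybody likes.

Theorem~\ref{thm:profit} is close in spirit to the intractability of pure Nash equilibria of \myblike\ shown in \cite{aw2017nash}, and we claim no priority for its statement on unrestricted instances. Offline, the probabilities of random serial dictatorship are similarly $\sharpP$-hard to compute \cite{aziz2013,saban2015} and $\NP$-hard to distinguish from zero \cite{saban2015}. Our reduction needs items with three bidders, and it would be interesting to know whether the problems remain hard when each item is liked by at most two agents.

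\begin{thebibliography}{10}

\bibitem{aleksandrov2017}
Aleksandrov, M.: Sustainable fair division. arXiv:1702.05825 (2017)

\bibitem{aagw2015}
Aleksandrov, M., Aziz, H., Gaspers, S., Walsh, T.: Online fair division: analysing a food bank problem. In: Proceedings of IJCAI 2015, pp. 2540--2546 (2015)

\bibitem{aw2017}
Aleksandrov, M., Walsh, T.: Expected outcomes and manipulations in online fair division. In: Proceedings of KI 2017, pp. 29--43 (2017). arXiv:2006.15905

\bibitem{aw2017nash}
Aleksandrov, M., Walsh, T.: Pure Nash equilibria in online fair division. In: Proceedings of IJCAI 2017, pp. 42--48 (2017)

\bibitem{aziz2013}
Aziz, H., Brandt, F., Brill, M.: The computational complexity of random serial dictatorship. Economics Letters 121(3), 341--345 (2013)

\bibitem{dagum1992}
Dagum, P., Luby, M.: Approximating the permanent of graphs with large factors. Theoretical Computer Science 102(2), 283--305 (1992)

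\bibitem{garey1979}
Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. W. H. Freeman (1979)

\bibitem{karp1972}
Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85--103. Plenum (1972)

\bibitem{saban2015}
Saban, D., Sethuraman, J.: The complexity of computing the random priority allocation matrix. Mathematics of Operations Research 40(4), 1005--1014 (2015)

\bibitem{valiant1979}
Valiant, L.G.: The complexity of computing the permanent. Theoretical Computer Science 8(2), 189--201 (1979)

\end{thebibliography}

\end{document}
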